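# Bayesian regression with a decreasing baseline density: the limit law of the posterior and inconsistency of the Bayes factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that current durations follow an accelerated failure time model with coefficient $\beta$ and an unknown decreasing baseline density $f_0$. Give this density the Dirichlet process mixture of uniforms prior. For smooth, strictly decreasing $f_0$ with a light tail, we determine the asymptotic behaviour of the marginal likelihood of $\beta$. The posterior of $\beta$ is asymptotically normal with the efficient covariance. Its centre is also asymptotically normal, but with a covariance that is larger by the factor $\kappa\log n$. Here $\kappa=(1+I)/(3I)$, and $I$ is the Fisher information for scale. This factor has exactly the order of Schwarz's penalty. As a result, Bayes factors and Bayesian variable selection are inconsistent. A covariate without any effect receives overwhelming support with limiting probability $P(\chi_1^2>1/\kappa)$. This probability is $0.22$ for exponential durations and always exceeds $0.08$.

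*Keywords:* Bayesian nonparametrics, Bayes factor, Bernstein–von Mises theorem, current durations.

## 1 Introduction

### 1.1 Setting

A current duration is the time that a subject, found in a certain state during a survey, has already spent in that state. In a stationary population its density is proportional to the survival function of the complete duration, so it is decreasing. Jongbloed, van der Meulen and Pang (2021) analyse such data, on time to pregnancy, with a Dirichlet process mixture of uniform densities. Their reason for preferring a Bayesian treatment is that it quantifies uncertainty at little extra cost.

Such surveys often aim to compare groups, for instance smokers and non-smokers. If the complete durations follow an accelerated failure time model, then so do the current durations, with the same coefficients (Keiding et al., 2011). We therefore observe independent pairs $(T_i,Z_i)$ with
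$$T_i=e^{\beta_0^\top Z_i}X_i,\qquad i=1,\dots,n,$$
where $Z_i\in\mathbb R^d$ has covariance matrix $\Sigma$, and $X_i$ is independent of $Z_i$ and has a decreasing density $f_0$. Put
$$r_*(x)=-\frac{xf_0'(x)}{f_0(x)},\qquad I=\int (r_*-1)^2f_0 .$$
Unlike $f_0(0)$, the coefficient $\beta_0$ is a regular parameter, with efficient information $I\Sigma$ (Roy, Fine and Kosorok, 2019). If the posterior can be trusted anywhere in this model, one would expect it to be here.

### 1.2 Literature overview

Without covariates, Salomond (2014) proved that the posterior contracts at rate $n^{-1/3}$ in $L_1$ and at rate $n^{-2/9}$ at interior points, up to logarithmic factors. Jongbloed, van der Meulen and Pang (2021) studied the point zero. Martin (2019) observed in simulations that pointwise credible intervals undercover. Dirichlet mixtures of uniforms have served as error distributions since Brunner and Lo (1989); see also Kottas and Gelfand (2001).

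Diaconis and Freedman (1986) showed that a Dirichlet prior placed directly on an error distribution can make the posterior of a location parameter inconsistent. For Dirichlet mixtures of normals, in contrast, Chae (2015) proved a Bernstein–von Mises theorem. The well-known failures of that theorem for consistent posteriors are caused by bias; see Castillo (2012), Castillo and Rousseau (2015), and, for step function priors, Reiß and Schmidt-Hieber (2020). On the frequentist side, Groeneboom and Hendrickx (2018) discuss the difficulties that a step function estimator of a nuisance parameter creates for a regression coefficient.

### 1.3 Approach

We use the prior of Jongbloed, van der Meulen and Pang,
$$f_G(x)=\int_{[x,\infty)}\theta^{-1}\,dG(\theta),\qquad G\sim DP(G_0,\alpha),$$
and give $\beta$ an independent prior density $\pi$. All inference about $\beta$ rests on the marginal likelihood
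$$p_n(\beta)=\int\prod_{i=1}^n e^{-\beta^\top Z_i}f_G\big(T_ie^{-\beta^\top Z_i}\big)\,d\Pi(G).$$
The likelihood under the integral is discontinuous in $\beta$, so we expand $\log p_n$ itself. Its gradient has the form of the usual score, with $r_*$ replaced by the corresponding function of the posterior mean density.

### 1.4 Contributions

We show that $\log p_n$ is asymptotically quadratic with the correct curvature $nI\Sigma$. Its gradient at $\beta_0$ has mean zero, but its covariance is $\frac13(1+I)\,n\log n\,\Sigma$ to first order. So the defect is one of variance, not of bias. From this expansion we obtain:

- the exact rate $\sqrt{\log n/n}$ and the limit law of the Bayes estimator;
- the limit law of the log Bayes factor, which shows that it is inconsistent;
- the limit law of the model chosen by Bayesian variable selection.

The last two conclusions need the exact order of the variance. Any inflation of smaller order than $\log n$ would leave the Bayes factor consistent.

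The mechanism is as follows. A posterior draw is locally a staircase in which each jump costs a prior factor of about $n^{-1/3}$. The steps are therefore long enough for the sampling noise to localise the jumps, much as a Brownian potential localises a particle (Golosov, 1984). This makes the derivative of the posterior mean spiky. Two new arguments make this quantitative. An integration by parts identity gives the second moment of this derivative, and a stability estimate shows that it hardly changes when $\beta$ moves by about $n^{-1/2}$.

We use the Palm calculus of gamma process posteriors (Lo and Weng, 1989; James, 2005), the scaling quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001), and the contraction theorem of Birkhoff (1957). Lemma 3.2 is in the spirit of the large deviation results of Feng (2009) for a small concentration parameter.

### 1.5 Outline

Section 2 states the theorem and derives it from three propositions. Section 3 describes the posterior on short windows. Sections 4 and 5 prove the stability estimate and the second moment formula. The appendix contains local bounds on the posterior.

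### 1.6 Frequently used notation

The letters $c,C$ denote positive constants and $\Lambda$ denotes a power of $\log n$. We write $\varepsilon_n$ for a deterministic sequence that is eventually smaller than every negative power of $\log n$. All of these may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the parameters involved. If an event involves a posterior draw, the probability refers to the data and the draw jointly.

For a Poisson process $\eta$ with intensity $\nu$, *Mecke's formula* states that $\mathbb E\sum_{x\in\eta}F(x,\eta-\delta_x)=\int\mathbb EF(x,\eta)\,\nu(dx)$.

## 2 Asymptotics of the posterior and the Bayes factor

The following assumptions are to hold for some $k\ge1$.

**Assumption 2.1.** The base measure has a positive, continuously differentiable density $g_0$ on $(0,\infty)$ with $|\theta g_0'(\theta)/g_0(\theta)|\le C(1+\theta)^k$. The density $\pi$ is bounded, has compact support, and is continuous and positive at $\beta_0$.

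**Assumption 2.2.** The covariate is bounded, $\mathbb EZ=0$, and $\Sigma$ is nonsingular. The density $f_0$ is positive and twice continuously differentiable on $(0,\infty)$, and
$$r_*(x)\ge c\min(x,1)^k,\qquad r_*(x)+|xr_*'(x)|\le C(1+x)^k,\qquad f_0(x)\le Ce^{-x^{1/k}}.$$

Every gamma base measure is allowed. So are the exponential and half-normal densities, and all densities proportional to $e^{-x^a}$, $a>0$. Since $\int r_*f_0=1$, we have $\int r_*^2f_0=1+I$. Put
$$\kappa=\frac{1+I}{3I}.$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $\hat\beta_n$ be the coordinatewise posterior median.*

1. *The total variation distance between the posterior of $\beta$ and $N\big(\hat\beta_n,(nI\Sigma)^{-1}\big)$ tends to zero in probability.*
2. *We have*
$$\sqrt{\frac n{\log n}}\,(\hat\beta_n-\beta_0)\xrightarrow{d}N\big(0,\kappa(I\Sigma)^{-1}\big).$$
3. *The Bayes factor $B_n=\int p_n(\beta)\pi(\beta)\,d\beta\big/p_n(\beta_0)$ against the true hypothesis $\beta=\beta_0$ satisfies*
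$$\frac{2\log B_n}{\log n}\xrightarrow{d}\kappa\chi^2_d-d .$$

In particular, equal-tailed credible intervals of any fixed level have coverage tending to zero.

For variable selection, give every subset $\mathcal S\subseteq\{1,\dots,d\}$ positive prior probability. Given $\mathcal S$, set $\beta_j=0$ for $j\notin\mathcal S$, and give the other coordinates a bounded, compactly supported density. Let $\mathcal S_0$ be the support of $\beta_0$. For $\mathcal S\supseteq\mathcal S_0$, assume that this density is continuous and positive at the true value.

**Corollary 2.4.** *Let $G_0$ and the true distribution be as in Theorem 2.3, with $\Sigma$ diagonal. There is a random set $\hat{\mathcal S}_n\supseteq\mathcal S_0$ whose posterior probability tends to one in probability. The events $\{j\in\hat{\mathcal S}_n\}$, $j\notin\mathcal S_0$, are asymptotically independent, each with limiting probability $P(\chi_1^2>1/\kappa)$.*

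For the exponential density $\kappa=2/3$, and this probability is $0.22$. For the half-normal density $\kappa=1/2$, and the limit is that of Akaike's criterion, $0.16$. Since $\kappa>1/3$, the limit always exceeds $P(\chi_1^2>3)>0.08$.

### 2.1 A Poisson version of the model

Until the last step of the proof, the sample size $N$ is Poisson with mean $n$. Write $b=\beta-\beta_0$, which ranges over a fixed ball. The residuals $X_i^b=X_ie^{-b^\top Z_i}$ form a Poisson process $\eta_b$ with intensity $nf_b$, where
$$f_b(x)=\mathbb E\big[e^{b^\top Z}f_0(xe^{b^\top Z})\big].$$
This density is decreasing. Uniformly in $b$, it satisfies $-xf_b'/f_b\le C(1+x)^k$ and $f_b\le Ce^{-cx^{1/k}}$. In particular, w.o.p. no residual exceeds $(\log n)^{2k}$.

The *bulk* is $\mathcal X=[e^{-u_n},u_n^k]$, where $u_n=(\log\log n)^2$. Its complement has $f_b$-mass at most $\varepsilon_n$. On $\mathcal X$ the functions $x,f_b,g_0,r_*$, their reciprocals and their derivatives are bounded by $n^{o(1)}$. All statements about points of $\mathcal X$ also hold within distance $n^{-1/5}$ of it.

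Let $\mu$ be a gamma process with shape measure $\alpha G_0$ and total mass $|\mu|$, and put $\lambda(x)=\int_{[x,\infty)}\theta^{-1}d\mu(\theta)$. Then $\lambda=|\mu|f_G$, with $G\sim DP(G_0,\alpha)$ independent of $|\mu|$. For $\eta=\sum_{i\le N}\delta_{x_i}$ define
$$M(\eta)=\mathbb E_\Pi\prod_i\lambda(x_i),\qquad \langle F\rangle=\frac{\mathbb E_\Pi\big[F\prod_i\lambda(x_i)\big]}{M(\eta)},\qquad \ell(\lambda)=\sum_i\log\lambda(x_i)-\int\lambda .$$
Under $\langle\cdot\rangle$, the density $\lambda/|\mu|$ has the posterior law given $\eta$, and $|\mu|\sim\text{Gamma}(N+\alpha,1)$. Note that $\lambda(x)\le|\mu|/x$.

Under the prior, the locations and sizes $(t,J)$ of the jumps of $\lambda$ form a Poisson process with intensity $\alpha g_0(t)J^{-1}e^{-tJ}$. Define a measure $q_t$ on pairs $(\lambda,J)$ by
$$q_t[F]=\alpha g_0(t)\int_0^\infty\Big\langle F(\lambda,J)\,e^{-tJ}\prod_{x_i\le t}\Big(1+\frac J{\lambda(x_i)}\Big)\Big\rangle\frac{dJ}J .\tag{2.1}$$
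Mecke's formula for the jumps gives
$$\Big\langle\sum_{(t,J)}F_t\big(\lambda-J1_{(0,t]},J\big)\Big\rangle=\int q_t[F_t]\,dt.\tag{2.2}$$
Put
$$\bar\lambda(x;\eta)=\langle\lambda(x)\rangle,\qquad\rho(x)=q_x[J]=-\bar\lambda'(x),\qquad r(x;\eta)=\frac{x\rho(x)}{\bar\lambda(x)} .$$
We abbreviate $r(x)=r(x;\eta_0)$ and $r_i(b)=r(X_i^b;\eta_b-\delta_{X_i^b})$.

**Proposition 2.5.** *The following hold uniformly in $b$.*

*(a) Always $r(x;\eta)\le C\{N+(1+x)^k\}$. For each $x\le\Lambda$, w.o.p. $r(x;\eta_b)\le\Lambda$. Also, w.o.p. $\max_ir_i(b)\le\Lambda$.*

*(b) If $|\psi(x)|+|x\psi'(x)|\le C(1+x)^k$, then w.o.p.*
$$\frac1n\sum_i\psi(X_i^b)r_i(b)=-\int\psi(x)xf_b'(x)\,dx+O(\varepsilon_n),\qquad\frac1n\sum_ir_i(0)^2=\int_{\mathcal X}r^2f_0+O(\varepsilon_n).$$

*(c) For a posterior draw given $\eta_b$, we have $\int(\sqrt\lambda-\sqrt{nf_b})^2\le n^{0.4}$ with probability $1-O(n^{-c})$.*

**Proposition 2.6.** *Let $x\in\mathcal X$ and $|x'-x|\le\Lambda n^{-1/2}$. Let $\eta'$ be either $\eta_b$ with $|b|\le\Lambda n^{-1/2}$, or $\eta_0$ resampled independently outside $[x-n^{-1/4},x+n^{-1/4}]$. Then w.o.p. $|r(x';\eta')-r(x)|\le n^{-c}$.*

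**Proposition 2.7.** $\displaystyle\mathbb E\int_{\mathcal X}r^2f_0=(1+o(1))\,\frac{1+I}3\log n$.

The quantities to which we apply w.o.p. bounds have moments bounded by powers of $n$. This follows from Lemma A.1 and $\lambda(x)\le|\mu|/x$. We may therefore take expectations of such bounds. By Fubini's theorem and Markov's inequality we may also integrate them over a parameter.

### 2.2 Proof of Theorem 2.3 and Corollary 2.4

*Step 1: the gradient.* Up to a constant, the log marginal likelihood is $\Phi(b)=\log M(\eta_b)-b^\top\sum Z_i$. Since
$$M(\eta+\delta_x)=M(\eta)\,\bar\lambda(x;\eta),\tag{2.3}$$
the function $\Phi$ is Lipschitz. Whenever the residuals are distinct,
$$\nabla\Phi(b)=\sum_iZ_i\{r_i(b)-1\}.$$

Let $\zeta_b(x)=\mathbb E[Z\mid X^b=x]$. The conditional law of $Z$ is its marginal law reweighted by $e^{b^\top Z}f_0(xe^{b^\top Z})$. Differentiating in $b$ and in $x$ gives
$$|\zeta_b|+|x\zeta_b'|\le C|b|(1+x)^k,\qquad\zeta_b=(1-r_*)\Sigma b+O\big(|b|^2(1+x)^{2k}\big).\tag{2.4}$$

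Let $\mathcal H(b)=\int f_b\log(xf_b)\,dx$, which is minus the entropy of $\log X-b^\top Z$. As $\nabla_bf_b=(x\zeta_bf_b)'$,
$$\nabla\mathcal H(b)=-\int\zeta_b\,(xf_b)'\,dx=-I\Sigma b+O(|b|^2).$$
Entropy is translation invariant and strictly concave, so $\mathcal H(b)<\mathcal H(0)$ for $b\ne0$. Hence $\mathcal H(b)-\mathcal H(0)\le-c|b|^2$ on our ball.

Put
$$\Psi(b)=\Phi(b)-\Phi(0)-n\{\mathcal H(b)-\mathcal H(0)\},\qquad\xi(b)=\sum_i\{Z_i-\zeta_b(X_i^b)\}\{r_i(b)-1\}.$$
Apply Proposition 2.5(b) to the coordinates of $\zeta_b/|b|$, and Bernstein's inequality to $\sum\zeta_b(X_i^b)$. Given $\eta_b$, the terms of $\xi(b)$ are independent and centred, so Hoeffding's inequality applies to them. We find that for each $b$, w.o.p.,
$$|\nabla\Psi(b)-\xi(b)|\le n|b|\varepsilon_n,\qquad|\xi(b)|\le\Lambda_0\sqrt n,\tag{2.5}$$
where $\Lambda_0\ge1$ is a fixed power of $\log n$.

*Step 2: localisation.* Integrate (2.5) along all segments between points of a grid of polynomially small mesh. By Proposition 2.5(a), $\Psi$ has Lipschitz constant at most $n^C$ w.o.p. Thus w.o.p., simultaneously for all $b,b'$,
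$$|\Psi(b)-\Psi(b')|\le|b-b'|\big\{\Lambda_0\sqrt n+n\varepsilon_n(|b|+|b'|)\big\}+n^{-1}.\tag{2.6}$$
Put $b_n=\Lambda_0n^{-1/2}\log n$. Taking $b'=0$ gives, w.o.p.,
$$\Phi(b)-\Phi(0)\le-cn|b|^2\qquad\text{for all }|b|\ge b_n.\tag{2.7}$$

*Step 3: the local expansion.* Fix $|b|\le b_n$, so that $n|b|^2\le\Lambda$. Put $Y=b^\top\xi(0)$. By Mecke's formula,
$$\mathbb EY^2=n\,b^\top\Sigma b\int\mathbb E\{r(x)-1\}^2f_0(x)\,dx\le\Lambda .$$
Use Proposition 2.6 on the bulk and Proposition 2.5(a) off it. This gives
$$\int\mathbb E\{r(xe^u;\eta_{b'})-r(x)\}^2f_0(x)\,dx\le\varepsilon_n\qquad(|b'|,|u|\le Cb_n).\tag{2.8}$$
For $0\le s\le1$ it follows that
$$\mathbb E\{b^\top\xi(sb)\}^2=n\int\operatorname{Var}(b^\top Z\mid X^{sb}=x)\,\mathbb E\{r(x;\eta_{sb})-1\}^2f_{sb}(x)\,dx=\mathbb EY^2+O(\varepsilon_n).$$
By (2.5), $\Psi(b)=\int_0^1b^\top\xi(sb)\,ds+O(\varepsilon_n)$ in $L_2$. Hence
$$\mathbb E\Psi(b)^2\le\mathbb EY^2+\varepsilon_n .$$

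Next we compute the covariance of $Y$ and $\Psi(b)$. By (2.3), adding a point $(x,z)$ to the data changes $\Psi(b)$ by a term that does not depend on $z$, plus
$$b^\top z\int_0^1\{r(xe^{-sb^\top z};\eta_b)-1\}\,ds .$$
Apply Mecke's formula to the sum defining $Y$. The terms free of $z$ drop out because $\mathbb EZ=0$. With $Z$ independent of the data, (2.8) yields
$$\mathbb E[Y\Psi(b)]=n\int_0^1\!\!\int\mathbb E\Big[(b^\top Z)^2\{r(x)-1\}\{r(xe^{-sb^\top Z};\eta_b)-1\}\Big]f_0(x)\,dx\,ds=\mathbb EY^2+O(\varepsilon_n).$$

Therefore $\mathbb E\{\Psi(b)-Y\}^2\le\varepsilon_n$. The ball $|b|\le b_n$ has a net of mesh $(\Lambda_0\sqrt n\log n)^{-1}$ with at most $\Lambda$ points. A union bound over the net, together with (2.5) and (2.6), gives
$$\sup_{|b|\le b_n}\Big|\Phi(b)-\Phi(0)-b^\top\xi(0)+\tfrac12nI\,b^\top\Sigma b\Big|=o_P(1).\tag{2.9}$$

*Step 4: the limit law.* By the resampling case of Proposition 2.6, $r(x)^2$ is within $n^{-c}$ in $L_2$ of its conditional expectation given the points within $n^{-1/4}$ of $x$. These conditional expectations are independent at distances above $2n^{-1/4}$. Thus $\operatorname{Var}\int_{\mathcal X}r^2f_0\to0$. Propositions 2.5(b) and 2.7 now give
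$$\frac1{n\log n}\sum_i\{r_i(0)-1\}^2\xrightarrow{P}\frac{1+I}3=\kappa I .$$
The $Z_i$ are independent of $\eta_0$, and $\max_ir_i(0)\le\Lambda$ w.o.p. By Lindeberg's theorem, applied conditionally on $\eta_0$,
$$U_n=(\kappa In\log n)^{-1/2}\,\Sigma^{-1/2}\xi(0)\xrightarrow dN(0,\mathrm{Id}).$$

Let $\hat b=(nI\Sigma)^{-1}\xi(0)$, which is $o_P(b_n)$. By (2.7) and (2.9), the posterior of $b$ is within $o_P(1)$ of $N(\hat b,(nI\Sigma)^{-1})$ in total variation, and
$$\log B_n=\tfrac12\big(\kappa|U_n|^2-d\big)\log n+O_P(1).$$
The posterior median of $b$ is $\hat b+o_P(n^{-1/2})$. This proves the theorem in the Poisson model.

For the corollary, restrict (2.7) and (2.9) to the submodels. Relative to $p_n(\beta_0)$, a model $\mathcal S\supseteq\mathcal S_0$ has log marginal likelihood
$$\tfrac12\sum_{j\in\mathcal S}(\kappa U_{n,j}^2-1)\log n+O_P(1).$$
For every other model it is at most $-cn$. So we can take $\hat{\mathcal S}_n=\mathcal S_0\cup\{j:\kappa U_{n,j}^2>1\}$.

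*Step 5: fixed sample size.* Apply the above to the first $N$ observations, where $N$ is Poisson with mean $n-\lceil n^{0.55}\rceil$. With probability tending to one, $0\le n-N\le3n^{0.55}$.

Also with probability tending to one, the posterior density of $b$ is at most $Cn^{d/2}$ on the ball $|b|\le b_n$, which has volume at most $\Lambda n^{-d/2}$. Integrate Proposition 2.5(c) over this ball. It follows that the joint posterior concentrates on pairs $(b,f)$ for which $|b|\le b_n$ and the squared Hellinger distance between $f$ and $f_b$ is $O(n^{-0.6})$.

Since $I<\infty$, the densities $e^{b^\top z}f_0(xe^{b^\top z})$ and their mixture $f_b$ are within Hellinger distance $O(|b|)$ of $f_0$. For such pairs, the law of $(T,Z)$ is therefore within squared Hellinger distance $O(n^{-0.6})$ of the truth.

Let $\mathcal L(b,f)$ be the likelihood ratio of the remaining $n-N$ observations with respect to the truth. Given the first $N$ observations, $\mathbb E|\mathcal L-1|\le C(n^{0.55}n^{-0.6})^{1/2}$ for such pairs, and $\mathbb E|\mathcal L-1|\le2$ for all pairs. So the posterior expectation of $|\mathcal L-1|$ tends to zero in probability.

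Consequently, the remaining observations change the posterior by $o_P(1)$ in total variation. They multiply the marginal likelihood by their true likelihood times $1+o_P(1)$. The same argument applies to the model $\beta=\beta_0$ and to the variable selection prior. All assertions therefore carry over to sample size $n$. ∎

**Remark 2.8.** The limits depend on neither $\alpha$ nor $G_0$. Demanding stronger evidence of the form $B_n>n^a$ does not restore consistency, because $P(B_n>n^a)\to P(\kappa\chi_d^2>d+2a)>0$.

**Remark 2.9.** Stretching an equal-tailed credible interval about the median by the factor $\sqrt{\kappa\log n}$ gives asymptotically exact coverage. By part 1 of the theorem, $I$, and hence $\kappa$, can be estimated consistently from a posterior interquartile range and the sample covariance of the $Z_i$.

## 3 The posterior on a short window

In Sections 3–5 we write $\nu=nf_0$. For $x\in\mathcal X$ define a horizontal and a vertical unit,
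$$h=\Big(\frac{4\nu(x)\log n}{\nu'(x)^2}\Big)^{1/3}=n^{-1/3+o(1)},\qquad\Delta=|\nu'(x)|h=n^{2/3+o(1)} .$$
Then $\Delta^2h/\nu(x)=4\log n$. The appendix shows that for every $K$ there is a $B$ such that
$$P\big(|\lambda(x)-\nu(x)|>B\Delta\big)\le n^{-K}\tag{3.1}$$
for a posterior draw given $\eta_b$, whenever $|b|\le\Lambda n^{-1/2}$.

A *window* is an interval $W=[x,x+Lh)$, where $L$ stays bounded as $n\to\infty$. On it we put
$$e(s)=\frac{\nu(x)-\lambda(x+hs)}\Delta-s,\qquad0\le s\le L,$$
so that $\lambda-\nu=-\Delta\{e+o(1)\}$. The path $e$ decreases at unit speed, apart from upward jumps. For a jump of $e$, let $J$ be its size and $m$ the average of the left and right limits. Define
$$\mathcal D(e)=\sum_{\text{jumps}}J\big(|J-1|+|m|\big).$$

A *staircase* is such a path with finitely many jumps. Its energy is
$$\mathcal E(e)=6\int_0^Le^2+\#\{\text{jumps}\}.$$
Let $\mathcal E^*(u,v)$ be the infimum of the energy over staircases with $e(0)=u$ and $e(L)=v$.

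**Lemma 3.1.** *For every $B$ there are $C_B$ and $L_B$ such that the following hold for $L\ge L_B$ and $u,u',v,v'\in[-B,B]$.*

*(a) A staircase from $u$ to $v$ with $\mathcal E\le\mathcal E^*(u,v)+1$ has $\mathcal D\le C_B\sqrt L$.*

*(b) $\mathcal E^*(u,v')+\mathcal E^*(u',v)\le\mathcal E^*(u,v)+\mathcal E^*(u',v')+6/L$.*

*Proof.* Let $\Gamma(a)=2a^3-3a/2$. Following $\Gamma(e(s))$ along the path gives
$$\mathcal E(e)=\tfrac32L+\Gamma(u)-\Gamma(v)+\sum_{\text{jumps}}\gamma(J,m),$$
where
$$\gamma(J,m)=1+\int_{m-J/2}^{m+J/2}\Gamma'(a)\,da=\tfrac12(J-1)^2(J+2)+6Jm^2\ge0 .$$
Call $\sum\gamma$ the *cost*.

On an interval of length $l\ge1$, one can go from $0$ to $0$ with $\lceil l\rceil$ equal jumps having $m=0$. This costs at most $3/(2l)$. Each boundary value can be joined to $0$ by one jump or one jump-free piece. So the minimal cost is bounded in terms of $B$ alone. Since $\sum J\le L+2B$, part (a) follows from the Cauchy–Schwarz inequality.

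For (b), we first show that a staircase of bounded cost has a zero in $[0,L/4]$ and a zero in $[3L/4,L]$, at points of continuity, once $L$ is large.

The negative part of $\Gamma'$ has integral $1$, so the cost of a jump is at least the integral of $(\Gamma')_+$ over its range. As $e$ can only rise by jumping, $\sup|e|$ is bounded independently of $L$. Hence so is the length of every jump-free piece. On an interval without a zero, at most one jump crosses $0$. Every other jump has $|m|\ge J/2$ and costs at least $1-\frac32J+2J^3\ge\frac12$. Such an interval thus contains boundedly many jumps, and so it has bounded length.

Now take nearly optimal staircases from $u$ to $v$ and from $u'$ to $v'$. Keep their four outer pieces, up to such zeros, and reconnect them crosswise. Each connection costs at most $3/L$, and the discarded pieces have nonnegative cost. The terms $\Gamma$ cancel, which proves (b). ∎

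We next describe the Markov structure of the posterior. Under the prior, the measure $-d\lambda$ on $W$ is a standard gamma process tilted by $\exp\{-\int_W(\theta-1)|d\lambda(\theta)|\}$. The integral $\int_W\theta|d\lambda|$ equals $\int_W\lambda$ plus boundary terms, which telescope over consecutive windows.

Let $\lambda_0,\dots,\lambda_p$ be the values of $\lambda$ at the endpoints of consecutive windows $W_1,\dots,W_p$. Their posterior density therefore has the form
$$\phi_-(\lambda_0)\prod_{i=1}^pQ_{W_i}(\lambda_{i-1},\lambda_i)\,\phi_+(\lambda_p),\qquad Q_W(\lambda_0,\lambda_1)=(\lambda_0-\lambda_1)^{a-1}\,\mathbb E_We^{\ell_W(\lambda)} .\tag{3.2}$$
Here $a=\alpha G_0(W)$ and $\ell_W(\lambda)=\sum_{x_i\in W}\log\lambda(x_i)-\int_W\lambda$. Under $\mathbb E_W$, the drop $\lambda_0-\lambda_1$ is distributed over $W$ by a Dirichlet process with parameter $\alpha G_0|_W$. Given the endpoint values, the posterior on $W$ is this law tilted by $e^{\ell_W}$.

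Call $W$ *quiet* if
$$\sup_{t\in W}\Big|\eta_0(x,t]-\int_x^t\nu\Big|\le\sqrt{\nu(x)h}\,(\log n)^{1/4}.$$
By Doob's inequality, a window is quiet with probability $1-o(1)$. Disjoint windows are quiet independently.

**Lemma 3.2.** *Let $L\ge\max(L_B,4B)$. The following hold uniformly over quiet windows and over boundary values $e(0)=u$ and $e(L)=v$ in $[-B,B]$.*

*(a) $Q_W=n^{-\mathcal E^*(u,v)/3+o(1)}$, up to a factor that does not depend on $u,v$.*

*(b) Given the boundary values, the posterior probability that $\mathcal D(e)>C_B\sqrt L+1$ is $o(1)$.*

*Proof.* Write
$$\ell_W(\lambda)-\ell_W(\nu)=\int_W\log\frac\lambda\nu\,d(\eta_0-\nu)+\int_W\Big(\nu\log\frac\lambda\nu-\lambda+\nu\Big).$$
On $W$, the function $\log(\lambda/\nu)$ has supremum norm and variation $O(\Delta/\nu)$. So the first term is $O((\log n)^{3/4})$. The second term is $-2\log n\,\{\int e^2+o(1)\}$. The likelihood is thus proportional to $n^{-2\int e^2+o(1)}$. Also $a=n^{-1/3+o(1)}$.

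Use the stick-breaking representation of the Dirichlet process. Let $j$ be the first index at which the remaining stick is at most $1/n$. Then $j-1$ is Poisson with mean $a\log n$. Assigning the remainder to the $j$-th atom produces a staircase $e^\circ$ with $j$ jumps. This changes $\int e^2$ and $\mathcal D$ by $O(1/n)$.

For bounded $E$, sum over $j\le\lceil E\rceil$ and bound the remaining terms by $(a\log n)^{\lceil E\rceil}$. This gives
$$\mathbb E_W\big[n^{-2\int e^2};\ \mathcal E(e^\circ)\ge E\big]\le n^{-(E-1)/3+o(1)}.\tag{3.3}$$

Conversely, take a staircase with energy $\mathcal E^*+o(1)$. Its number of jumps, $j$, is bounded. Require the first $j$ locations and stick fractions to be within $1/\log n$ of the values that produce it.

- Each location does so with probability at least $c/\log n$.
- Each of the first $j-1$ fractions does so with probability at least $a/\log n$, because the Beta$(1,a)$ density is at least $a$.
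- The last fraction, whose target is $1$, does so with probability tending to one.

Hence $\mathbb E_Wn^{-2\int e^2}\ge n^{-(\mathcal E^*-1)/3+o(1)}$. Together with (3.3) for $E=\mathcal E^*$, this proves (a). Taking $E=\mathcal E^*+1$ and using Lemma 3.1(a) proves (b). ∎

## 4 Stability of the posterior mean

For positive functions $\psi,\psi'$, their Hilbert distance is the oscillation of $\log(\psi/\psi')$. Integration against a positive kernel $Q$ does not increase this distance. Suppose that
$$\frac{Q(u,v)Q(u',v')}{Q(u,v')Q(u',v)}\le e^D\qquad\text{for all }u,u',v,v'.$$
The theorem of Birkhoff (1957) then states that any two images under $Q$ are within distance $D$, and that $Q$ contracts distances by the factor $\tanh(D/4)\le1-e^{-D/2}$.

*Proof of Proposition 2.6.* We first show that for each $t$ within $n^{-1/3}$ of $x$, w.o.p.,
$$|\bar\lambda(t;\eta')-\bar\lambda(t;\eta_0)|\le n^{2/3-1/25}.\tag{4.1}$$

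Fix a large $K$, take $B$ from (3.1), and take $L>100$ large enough for Lemma 3.2 with $B+1$ in place of $B$. Place a window around $t$, and $R=\lfloor n^{1/24}\rfloor$ further windows of the same length on each side. Each has length $L(1+o(1))$ in its own units, and all lie within $n^{-1/4}$ of $x$.

Condition both posteriors on the event that $|\lambda-\nu|\le B\Delta$ at all endpoints. By (3.1), this changes the posterior means by at most $1$, except with probability $n^{C-K/2}$.

Let $Q_W$ and $Q_W'$ be the kernels in (3.2) for $\eta_0$ and $\eta'$. In the resampling case they coincide. If $\eta'=\eta_b$, then $\eta_b(0,s]-\eta_0(0,s]$ is a Poisson sum of terms bounded by one. Its variance is $O(n|b|)$. Its mean is $O(n|b|^2)$, because $\mathbb EZ=0$. By Bernstein's inequality on a grid of mesh $1/n$ and monotonicity, it is w.o.p. at most $n^{1/4+o(1)}$ in absolute value throughout the windows.

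The variation of $\log\lambda$ on a window is $O(\Delta/\nu)=n^{-1/3+o(1)}$. Integration by parts shows that the two functions $\ell_W$ differ by a constant plus $O(n^{-1/12+o(1)})$. Replacing one by the other in all $2R+1$ windows therefore changes the conditioned posterior by a density factor $1+O(n^{-1/24+o(1)})$.

After this replacement, the two laws differ only in the functions $\phi_\pm$ of (3.2). By Lemmas 3.1(b) and 3.2(a), the kernel of a quiet window satisfies Birkhoff's condition with
$$D=(2/L+o(1))\log n\le\tfrac1{25}\log n .$$
W.o.p. at least $R/2$ windows on each side are quiet. Propagate $\phi_\pm$ through the kernels to the middle window. The resulting functions for the two laws are within Hilbert distance
$$(1-n^{-1/50})^{R/2-1}\log n\le n^{-1}.$$
So the two conditioned laws of $\lambda(t)$ have density ratio $1+O(n^{-1/24+o(1)})$. They live on an interval of length $O(\Delta)$. As $K$ was arbitrary, (4.1) follows.

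By Proposition 2.5(a) and (A.2), $\rho\le n^{1+o(1)}$ w.o.p. at each point of the bulk. Moving the argument of $\bar\lambda$ by $\Lambda n^{-1/2}$ therefore changes its value by at most $n^{1/2+o(1)}$. Lemma A.4 expresses $r$, up to an error $n^{-c}$, through a difference quotient of $\bar\lambda$ over the length $\tau_n=n^{-1/3-1/50}$. Hence
$$|r(x';\eta')-r(x)|\le\frac{n^{2/3-1/25+o(1)}}{n\tau_n}+Cn^{-c}=n^{-1/50+o(1)}+Cn^{-c}.\qquad∎$$

## 5 The second moment of the score

*Proof of Proposition 2.7.* For a pair $(\lambda,J)$ under $q_t$, put $\lambda_{\rm mid}=\lambda(t)+J/2$. Let $V(t)$ be the posterior variance of $\lambda(t)$. We differentiate
$$F(t)=q_t\big[J\{\lambda_{\rm mid}-\bar\lambda(t)\}\big].$$

Between data points, the product $P(J)=\prod_{x_i\le t}(1+J/\lambda(x_i))$ does not depend on $t$. By (2.2),
$$\frac d{dt}\langle\lambda(t)P(J)\rangle=-\alpha g_0(t)\int_0^\infty e^{-tJ'}\langle P(J+J')\rangle\,dJ' .$$
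Using this in (2.1), together with $\bar\lambda'=-\rho$, we get
$$F'=\rho^2+\frac{g_0'}{g_0}F-\alpha g_0\,q_t[J^2]-q_t\big[J^2(\lambda_{\rm mid}-\bar\lambda)\big].\tag{5.1}$$

Now insert a data point at $t$. The left limit of $q$ at $t$ becomes $q_t$ weighted by $\lambda(t)/\bar\lambda$, and its value at $t$ becomes $q_t$ weighted by $(\lambda(t)+J)/\bar\lambda$. The posterior mean at $t$ becomes $\bar\lambda+V/\bar\lambda$. In terms of the configuration without the point, the jump of $F$ at $t$ is therefore
$$\bar\lambda^{-1}q_t\big[J^2(\lambda_{\rm mid}-\bar\lambda-V/\bar\lambda)\big].\tag{5.2}$$

Put $\varphi=t^2/(n\nu)$. Integrate $d(\varphi F)$ over $\mathcal X$, take expectations, and apply Mecke's formula to the sum of the jumps (5.2). This gives
$$\int_{\mathcal X}\varphi\,\mathbb E\rho^2=\int_{\mathcal X}\varphi\,\mathbb E\,q_t\Big[J^2\Big\{\frac{\nu V}{\bar\lambda^2}+\Big(1-\frac\nu{\bar\lambda}\Big)(\lambda_{\rm mid}-\bar\lambda)\Big\}\Big]dt+\text{Rem}.$$
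Here Rem consists of the boundary values of $\varphi\,\mathbb EF$ and the integrals of $(\varphi'+\varphi g_0'/g_0)\mathbb EF$ and $\alpha g_0\varphi\,\mathbb Eq_t[J^2]$.

By (A.2) and Lemma A.1(b), we may restrict $q_t$ to pairs for which $J$ and $|\lambda(t)-\nu|$ are at most $n^{2/3+o(1)}$. Also $\rho\le n^{1+o(1)}$ w.o.p., and $\varphi=n^{-2+o(1)}$. So $\text{Rem}=O(n^{-1/3+o(1)})$. The same bounds allow us to replace $\bar\lambda$ by $\nu$ in the denominators. Exceptional events are harmless, because $\rho(t)\ge\alpha g_0(t)/t$ implies that always $1/\bar\lambda\le n^{o(1)}$ on $\mathcal X$. We obtain
$$\mathbb E\int_{\mathcal X}r^2f_0=\int_{\mathcal X}\frac\varphi\nu\,\mathbb E\,q_t\big[J^2\{V+(\bar\lambda-\nu)(\lambda_{\rm mid}-\bar\lambda)\}\big]\,dt+o(1).\tag{5.3}$$
The right side involves only the shape of the staircase, and not the fine law of its jump locations.

Cut $\mathcal X$ into consecutive windows with a large fixed $L$. The leftover piece contributes $o(1)$. Apply (3.1), with a large fixed $K$, at points of a window that are at most $h$ apart. By monotonicity of $\lambda$, we may assume $\sup|e|\le B$, with $B$ independent of $L$. The complement contributes $o(1)$ to all expectations below, and the implied constants depend only on $B$.

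Put $e_p(s)=\langle e(s)^p\rangle$. By (2.2), a window contributes $(\varphi/\nu)\Delta^4\{\mathbb ET_W+o(1)\}$ to (5.3), where
$$T_W=\Big\langle\sum_{\text{jumps}}J^2\big\{e_2(s)-2e_1(s)^2+e_1(s)m\big\}\Big\rangle$$
and $s$ is the location of the jump.

The functions $e_1,e_2$ are absolutely continuous. A jump changes $e^2$ by $2Jm$, so
$$de_1=-ds+\Big\langle\sum J\delta_s\Big\rangle,\qquad de_2=-2e_1\,ds+2\Big\langle\sum Jm\,\delta_s\Big\rangle .$$
By the first identity,
$$T_W=\int_0^L(e_2-2e_1^2)(ds+de_1)+O(\langle\mathcal D\rangle).$$
Here $\int e_1^2\,de_1=O(1)$. Integration by parts and the second identity give $\int e_2\,de_1=2\int e_1^2\,ds+O(1+\langle\mathcal D\rangle)$. Therefore
$$T_W=\int_0^Le_2\,ds+O(1+\langle\mathcal D\rangle).$$
Following $e^3$ along the path, and using $\sum J=L+O(1)$, we find
$$\int_0^Le^2=\sum J\Big(m^2+\frac{J^2}{12}\Big)+O(1)=\frac L{12}+O(1+\mathcal D).$$

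When $\sup|e|\le B$ we have $\mathcal D=O(L)$. So Lemma 3.2(b) gives $\mathbb E\langle\mathcal D\rangle=O(\sqrt L)$ for large $n$, and $\mathbb ET_W=L/12+O(\sqrt L)$.

Finally, $(\varphi/\nu)\Delta^4=4\,r_*^2f_0\,h\log n$. Each window thus contributes
$$\frac{\log n}3\big\{1+O(L^{-1/2})+o(1)\big\}\int_Wr_*^2f_0 .$$
Sum over the windows, let $n\to\infty$, and then let $L\to\infty$. ∎

## 6 Discussion

The Dirichlet mixture of uniforms estimates a decreasing density at a nearly optimal rate. It also produces a posterior for $\beta$ with exactly the shape and spread that efficiency theory predicts, so inspecting this posterior gives no warning. Nevertheless, its credible intervals have vanishing coverage, and its Bayes factors support spurious covariates with a probability that does not vanish.

Our results are first-order limits. We have not determined the correction to $\kappa\log n$, which may matter at moderate sample sizes. The assumptions also exclude uncentred covariates and base measures that vanish like $e^{-1/\theta}$ at zero.

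In the proof, $\frac13\log n$ is the negative logarithm of the prior probability of placing a jump in a window. This suggests the same phenomenon for the location model of Brunner and Lo (1989), and bounded inflation for priors under which a jump has bounded cost. We do not prove either statement.

## Appendix A Local bounds on the posterior

Throughout the appendix $\nu=nf_b$ and $N(t)=\eta(0,t]$. For $s>t$, formula (2.1) gives
$$\frac{dq_s}{dq_t}=\frac{g_0(s)}{g_0(t)}\,e^{-J(s-t)}\prod_{t<x_i\le s}\Big(1+\frac J{\lambda(x_i)}\Big).\tag{A.1}$$

**Lemma A.1.** *The following hold for every configuration and every $t>0$.*

*(a) $r(t;\eta)\le C\{N(t)+(1+t)^k\}$.*

*(b) If $0<\tau\le ct(1+t)^{-k}$ and $F\ge0$, then*
$$q_t\big[JF(\lambda(t)+J,\lambda(t+\tau))\big]\le2\big\langle\lambda(t)\{\lambda(t)+1/\tau\}F(\lambda(t),\lambda(t+\tau))\big\rangle .$$

*Proof.* (a) The product in (2.1) is a polynomial in $J$ of degree $N(t)$ with nonnegative coefficients, and it increases with $t$. Hence $\rho(s)/g_0(s)\ge(t/s)^{N(t)+1}\rho(t)/g_0(t)$ for $s\ge t$. So $\rho(s)\ge\rho(t)/2$ on an interval of length $ct/\{N(t)+(1+t)^k\}$. Now use $\bar\lambda(t)=\int_t^\infty\rho$.

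(b) By (A.1), $q_s\ge\frac12e^{-J(s-t)}q_t$ for $s\in[t,t+\tau]$. Also $\int_0^\tau e^{-Js}ds\ge(J+1/\tau)^{-1}$. So the left side is at most $2\int_t^{t+\tau}q_s[J(J+1/\tau)F]\,ds$. Apply (2.2), and note that the jumps to the right of $t$ sum to at most $\lambda(t)$. ∎

The next lemma says that flattening a posterior draw cannot increase its likelihood by much.

**Lemma A.2.** *Let $N\le2n$, $t\in[n^{-3},n]$ and $v\in\{0\}\cup[n^{-1},n^4]$. Let $\lambda^*$ be one of*
$$\lambda1_{(0,t]}+(\lambda\wedge v)1_{(t,\infty)},\qquad(\lambda\vee v)1_{(0,t]}+\lambda1_{(t,\infty)} .$$
*Then $\big\langle e^{\ell(\lambda^*)-\ell(\lambda)}1\{|\mu|\le3n\}\big\rangle\le n^C/g_0(t)$.*

*Proof.* For a positive simple function $\phi$, let $\lambda_\phi$ correspond to the measure $\phi\,d\mu$. Rescaling the independent gamma masses of the level sets of $\phi$ gives
$$\int_0^\infty\big\langle e^{\ell(\lambda_\phi+J1_{(0,t]})-\ell(\lambda)}\big\rangle dJ=e^{-\alpha\int\log\phi\,dG_0}\,\frac{\rho(t)}{\alpha g_0(t)} .$$
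If $\phi\ge\epsilon:=n^{-4}$, this is at most $n^C/g_0(t)$, by Lemma A.1(a).

Suppose $|\mu|\le3n$. Write $\lambda^*=\lambda^-+J^*1_{(0,t]}$, where $J^*\le3n^4$. The function $\lambda^-$ arises from $\lambda$ by deleting the jumps between $t$ and the point where $\lambda$ crosses the level $v$, and part of the jump at that point. (If $\lambda^*=\lambda$, nothing is deleted.) The crossing point is at most $3n^2$, unless $v=0$, in which case it is infinite.

Partition $(0,\infty)$ into cells by the data points, by $t$, and by the multiples of $\epsilon$ up to $4n^2$. On the first cell put $\phi=1$. On every other cell, let $\phi$ be the fraction of the total jump size that $\lambda^-$ retains there, rounded up to a positive multiple of $\epsilon$. There are at most $n^C$ possible functions $\phi$.

By construction, $\lambda_\phi\ge\lambda^-$ at all data points, and $\int\lambda_\phi\le\int\lambda^-+\epsilon J^*+\epsilon|\mu|$. Hence
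$$\ell(\lambda_\phi+J1_{(0,t]})\ge\ell(\lambda^*)-C\qquad\text{for }J\in[J^*,J^*+\epsilon].$$
Summing the first display over all possible $\phi$ proves the lemma. ∎

**Lemma A.3.** *Let $\eta=\eta_b$, $x\in[n^{-2},\sqrt n]$, $0<w\le x/4$, $0<\delta\le1/2$, $y\in[n^{-1/2},n^3]$ and $z\in[\log n,\sqrt n]$. Suppose that $g_0\ge e^{-z}$ on $[x/2,2x]$, and that $yw\delta^2\ge C_0z$ for a sufficiently large constant $C_0$.*

*(a) If $y\ge\nu(x-2w)$, then $P\{\lambda(x)>(1+\delta)^2y\}\le e^{-z}$.*

*(b) If $y\le\nu(x+2w)$, then $P\{\lambda(x)<(1-\delta)^2y\}\le e^{-z}$.*

*Proof.* The event that $N>2n$ or $|\mu|>3n$ has probability at most $e^{-cn}$. Let $U(a)=\sup\{s:\lambda(s)>a\}$, with $\sup\emptyset=0$.

(a) Put $v=(1+\delta)y$, and let $t$ maximise $N(s)-vs$ over $s\ge x-2w$. By the exponential maximal inequality for the Poisson process, $t\le x-w$ except with probability $e^{-yw\delta^2/3}$. Suppose this holds and $\lambda(x)>(1+\delta)v$. For the first flattening in Lemma A.2,
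$$\ell(\lambda^*)-\ell(\lambda)=\int_v^{\lambda(t)}\Big\{U(a)-t-\frac{N(U(a))-N(t)}a\Big\}da\ge\int_v^{\lambda(t)}\{U(a)-t\}\Big(1-\frac va\Big)da\ge\frac{wv\delta^2}3 .$$
The point $t$ depends only on the data. Lemma A.2 and Markov's inequality therefore bound the posterior probability of this event by $n^Ce^{z-C_0z/3}$.

(b) Put $v=(1-\delta)y$, and let $t$ maximise $N(s)-vs$ over $[0,x+2w]$. Then $t\ge x+w$ except with probability $e^{-yw\delta^2/3}$. If also $\lambda(x)<(1-\delta)v$, the second flattening gains at least
$$\int_{\lambda(t)}^v\{t-U(a)\}\Big(\frac va-1\Big)da\ge\frac{wv\delta^2}2 .$$
Conclude as before. ∎

To obtain (3.1), take $w=h$, $z=(K+1)\log n$ and $y=\nu(x\mp2w)$, and let $\delta$ be a large multiple of $\Delta/\nu(x)$. Here we use that $f_b/f_0=1+O(\Lambda n^{-1/2})$ on the bulk.

We also need a bound off the bulk. Put $n_x=1+x\nu(x)$. For $x\in[n^{-2},\Lambda]$ and any power $z$ of $\log n$, there is a power $\Lambda'$ of $\log n$ such that
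$$P\big\{x|\lambda(x)-\nu(x)|>\Lambda'n_x^{2/3}\big\}\le e^{-z}.\tag{A.2}$$
To see this, enlarge $z$ so that $g_0\ge e^{-z}$ on the relevant range. Take $w=xn_x^{-1/3}/\Lambda_1$, with $\Lambda_1$ so large that $|\log\{\nu(x\pm2w)/\nu(x)\}|\le n_x^{-1/3}$. Take $\delta=\Lambda_2n_x^{-1/3}$, with $\Lambda_2$ large, if this is at most $1/2$. Otherwise $n_x\le\Lambda$. In that case the lower bound is trivial, and the upper bound follows with $\delta=1/2$ and $y=\Lambda/x$.

**Lemma A.4.** *For each $t\le\Lambda$, w.o.p. $r(t;\eta_b)\le\Lambda$. For each $t\in\mathcal X$, w.o.p. $|r(t;\eta_b)-\tilde r(t;\eta_b)|\le n^{-c}$, where*
$$\tilde r(t;\eta)=\frac{t\{\bar\lambda(t)-\bar\lambda(t+\tau_n)\}}{\tau_n\,\nu(t)},\qquad\tau_n=n^{-1/3-1/50}.$$

*Proof.* For $t\le n^{-2}$ use Lemma A.1(a). Otherwise let $\tau=\epsilon\,t\,n_t^{-1/3}$, with $n^{-1/2}\le\epsilon\le1/\Lambda$, and let $D=\Lambda_1n_t^{2/3}/t$. Call $\lambda$ *good* if $\lambda(t)$ and $\lambda(t+\tau)$ are within $D$ of $\nu(t)$. Call a pair $(\lambda,J)$ good if $\lambda(t)+J$ and $\lambda(t+\tau)$ are.

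By (A.2) and Lemma A.1(b), the contributions of bad paths and pairs to the quantities below are w.o.p. at most $e^{-z}$. Here $z$ can be any prescribed power of $\log n$, if $\Lambda_1$ is large enough. On the other hand, always
$$\bar\lambda(t)\ge\alpha\int_t^\infty\frac{g_0(s)}s\,ds\ge e^{-\Lambda}.$$
So these contributions are negligible, even relative to $\bar\lambda(t)$.

If $n_t$ is at most a power of $\log n$, take $\epsilon=1/\Lambda$. Lemma A.1(b) then gives $r(t)\le Ct\{\nu(t)+D+1/\tau\}\le\Lambda$.

Otherwise we may assume $D\le\nu(t)/2$. On good pairs $J\le2D$, and for $t<x_i\le t+\tau$,
$$\log\Big(1+\frac J{\lambda(x_i)}\Big)=\frac J{\nu(t)}+O\Big(\frac{D^2}{\nu(t)^2}\Big).$$
Moreover, w.o.p.,
$$\sup_{t\le s\le t+\tau}|N(s)-N(t)-\nu(t)(s-t)|\le\Lambda\big(\sqrt\epsilon\,n_t^{1/3}+1\big).$$
By (A.1), $|\log(dq_s/dq_t)|\le\Lambda_2(\sqrt\epsilon+n_t^{-1/3})$ on good pairs, where $\Lambda_2$ does not depend on $\epsilon$. Averaging over $s$ gives, up to negligible terms,
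$$\rho(t)=\exp\big\{O\big(\Lambda_2(\sqrt\epsilon+n_t^{-1/3})\big)\big\}\,\frac{\bar\lambda(t)-\bar\lambda(t+\tau)}\tau .$$
If $1/\epsilon$ is a large power of $\log n$ and $n_t\ge\Lambda_2^3$, this yields $r(t)\le CtD/(\tau\nu(t))\le C\Lambda_1/\epsilon$. That proves the first claim.

For the second claim take $\tau=\tau_n$, so that $\epsilon=n^{-1/50+o(1)}$. Combine the last display with the first claim and with $\bar\lambda/\nu=1+O(n^{-1/3+o(1)})$. ∎

*Proof of Proposition 2.5.* (a) This follows from Lemmas A.1(a) and A.4. By Mecke's formula, a statement that holds w.o.p. at each fixed point also holds w.o.p. at all data points in the same range, each with that point removed.

(b) W.o.p. at most $n\varepsilon_n$ points lie outside the bulk. By (a), they contribute $O(\varepsilon_n)$. For $s,t\in\mathcal X$, (A.2) gives w.o.p.
$$\bar\lambda(s;\eta_b+\delta_t)-\bar\lambda(s;\eta_b)=\frac{\operatorname{Cov}(\lambda(s),\lambda(t))}{\bar\lambda(t)}=O(n^{1/3+o(1)}),$$
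where the covariance is taken under the posterior. Hence $r_i(b)=\tilde r(X_i^b;\eta_b)+O(n^{-c})$ for all points in the bulk.

By (A.2) on a grid and monotonicity, $\sup_{\mathcal X}|\bar\lambda-\nu|\le n^{2/3+o(1)}$. So $\sup_{\mathcal X}\tilde r\le n^{1/50+o(1)}$. As $\bar\lambda$ is monotone, $\tilde r$ has variation at most $n^{o(1)}/\tau_n$. Thus $\psi\tilde r$ and $\tilde r^2$ have variation at most $n^{0.4}$ on $\mathcal X$.

W.o.p. $\sup_x|N(x)-\int_0^x\nu|\le\Lambda\sqrt n$. Integration by parts therefore replaces the two normalised sums by $\int_{\mathcal X}\psi\tilde rf_b$ and $\int_{\mathcal X}\tilde r^2f_0$, with error $O(n^{-c})$.

In the second integral, replace $\tilde r$ by $r$, using Lemma A.4. In the first, move the difference quotient onto $x\psi(x)$ and replace $\bar\lambda$ by $\nu$. The error, including the boundary terms, is $n^{-1/3+o(1)}$. What remains is $-\int\psi xf_b'+O(\varepsilon_n)$.

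(c) Put $x_n=(\log n)^{2k}$. On $[n^{-2},x_n]$, (A.2) gives
$$\mathbb E\big\langle(\sqrt{\lambda(x)}-\sqrt{\nu(x)})^2\big\rangle\le\Lambda n_x^{1/3}/x,$$
and the integral of this bound is at most $\Lambda n^{1/3}$. The mass of $\nu$ outside this interval is $O(1/n)$.

W.o.p. there are no data beyond $x_n$. Lemma A.2 with $v=0$ and $t=x_n$ then gives $\int_{x_n}^\infty\lambda\le\Lambda$ w.o.p.

Finally, $\int_0^{n^{-2}}\lambda=\mu(0,n^{-2})+n^{-2}\lambda(n^{-2})$. The second term is at most $\Lambda$ w.o.p., by (A.2). With probability $1-O(1/n)$ there are no data below $n^{-2}$. In that case $t\rho(t)=\alpha g_0(t)$ on $(0,n^{-2})$, so $\langle\mu(0,n^{-2})\rangle\le\alpha$. Markov's inequality completes the proof. ∎
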